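\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{assumptionG}{Assumption (G)}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\hQ}{\widehat{\mathbb{Q}}}
\newcommand{\hnu}{\widehat{\nu}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{On particle Gibbs and rejection sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Particle Gibbs updates the hidden trajectory of a state-space model by
running a particle filter in which one particle is frozen. Chopin and Singh
proved that the law of the update becomes independent of the frozen
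trajectory, uniformly and in total variation, as the number $N$ of particles
grows. We derive their theorem from two elementary facts: reweighting can be
done by rejection sampling, and a fixed number of labels drawn at random from
$\{1,\dots,N\}$ rarely collide. The proof involves no moment or concentration
bound and no estimate of a normalising constant. It needs only positive,
bounded potentials. As a complement, the same two facts yield an explicit
minorisation with constant $1-O(1/N)$.
\end{abstract}

\section{Introduction}

Particle Gibbs, introduced by Andrieu, Doucet and Holenstein \cite{ADH}, is a
standard Markov chain Monte Carlo method for state-space models. One
iteration freezes the current trajectory, grows $N-1$ further particles
around it, and returns one of the $N$ resulting paths. The main theorem of
Chopin and Singh \cite[Theorem~3]{CS} says that, for large $N$, a single
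iteration almost forgets its starting point, whatever that point is. Uniform
ergodicity follows. Their proof couples two particle systems and controls the
number of uncoupled particles by Hoeffding's inequality and a Poisson
approximation.

Several other proofs are now available, most with sharper conclusions. The
simplest we know is due to Lindsten, Douc and Moulines \cite{LDM}. They work
backwards in time on a ratio of two particle sums. At each step they decouple
the numerator from the denominator and apply Jensen's inequality; the
successive denominators are then bounded through the Feynman--Kac semigroup.
Andrieu, Lee and Vihola \cite{ALV} reach essentially the same minorisation by
bounding the mean of the likelihood estimate in a system with two frozen
paths. Others treat the algorithm as a perturbed particle filter and develop
expansions in $1/N$ \cite{DKP}, telescoping sums \cite{KS} or $L^p$ bounds
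\cite{KLSV}. The coupling approach is made quantitative in \cite{LSV}. All
these arguments have to control the random sum that normalises the weights.

Our aim is a proof in which that sum never has to be estimated. To draw from
the weighted particles, one may pick labels uniformly and accept each with
probability proportional to its potential. No normalisation is involved, and
only a few particles are inspected, however large $N$ is. With high
probability none is inspected twice and the frozen one is not inspected at
all. The inspected particles are then fresh draws from the previous
generation, to which the same reasoning applies. This gives one inequality,
\eqref{eq:key} below, and the theorem follows from it at once.

Both ingredients are classical. Rejection sampling goes back to von Neumann
\cite{vN}, and is used to implement particle filters in \cite{Kunsch,MLJ}.
Comparing sampling with and without replacement is a standard device for
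exchangeable sequences and propagation of chaos \cite{DF,Sznitman}. The
closest earlier work in method is that of Del Moral, Kohn and Patras
\cite{DKP}, who also study tensor powers of the frozen particle system, and
whose expansions count repeated labels and visits to the frozen label. What
is new here, to our knowledge, is the use of rejection sampling to carry such
tensor powers through the weighting step.

Section~\ref{sec:def} defines the kernel. Section~\ref{sec:main} states the
theorem and contains its entire proof. Section~\ref{sec:rate}, which that
proof does not use, extracts a rate from the same argument.
Section~\ref{sec:disc} discusses the scope of the method.

\section{Definition of the particle Gibbs kernel}\label{sec:def}

\subsection{Notation}

We keep the short-hands of \cite{CS}, such as $1{:}N=\{1,\dots,N\}$ and
$x_{0:t}=(x_0,\dots,x_t)$. All sets and functions are measurable, and
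$\mu(f)=\int f\,\dd\mu$. We write $\mu^{\otimes k}$ for the law of $k$
independent draws from $\mu$, and $q^{\otimes k}$ for the kernel that moves
$k$ points independently according to a kernel $q$. If $\xi$ is a random
probability measure, $\E\,\xi^{\otimes k}$ is the probability measure
$B\mapsto\E[\xi^{\otimes k}(B)]$. The total variation distance is
$\|\mu-\nu\|=\sup_B\{\mu(B)-\nu(B)\}$. It bounds $|\mu(f)-\nu(f)|$ whenever
$0\le f\le1$. Finally, $\Bin(\ell,p)$ denotes a binomial random variable.

\subsection{The target distribution}

Consider a Markov chain on a measurable space $\X$, with initial law $m_0$
and transition kernels $m_t$, and bounded potentials $G_t:\X\to(0,\infty)$.
The target is $\Q_T$, where $\Q_t$ is the probability measure on $\X^{t+1}$
given by
\[
\Q_t(\dd x_{0:t})\propto m_0(\dd x_0)G_0(x_0)
\prod_{s=1}^t m_s(x_{s-1},\dd x_s)G_s(x_s).
\]
For a path $z=x_{0:t}$, put $G_t(z)=G_t(x_t)$. Let $q_t$ be the kernel that
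extends $x_{0:t-1}$ by a draw from $m_t(x_{t-1},\cdot)$, and let
$\Psi_t(\mu)(\dd z)=G_t(z)\mu(\dd z)/\mu(G_t)$. Then
\[
\Q_t=\Psi_t(\nu_t),\qquad\text{where }\nu_t=\Q_{t-1}q_t .
\]
To include $t=0$, we let $\Q_{-1}$ be the point mass at the empty path, which
$q_0$ extends by a draw from $m_0$.

\subsection{The particle system and the kernel}

Fix $N\ge2$ and a trajectory $x_{0:T}$. Particle $1$ is frozen:
$Z_t^1=x_{0:t}$ for every $t\in0{:}T$. Write
\[
\hnu_t=\frac1N\sum_{n=1}^N\delta_{Z_t^n},\qquad
\hQ_t=\Psi_t(\hnu_t),\qquad \hQ_{-1}=\Q_{-1}.
\]
Thus $\hQ_t$ gives $Z_t^n$ a weight proportional to $G_t(Z_t^n)$. Each free
particle selects an ancestor according to these weights (multinomial
resampling) and extends it. That is, for $t\in0{:}T$,
\begin{equation}\label{eq:iid}
\text{given the particles before time $t$, the paths $Z_t^2,\dots,Z_t^N$ are
i.i.d.\ with law }\hQ_{t-1}q_t .
\end{equation}
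The new trajectory is drawn from $\hQ_T$. The particle Gibbs kernel is
therefore
\begin{equation}\label{eq:kernel}
P_T^N(x_{0:T},\cdot)=\E\,\hQ_T ,
\end{equation}
and we write $P_T^N(\varphi)(x_{0:T})=\E[\hQ_T(\varphi)]$. This is the kernel
defined by steps CPF-1 and CPF-2 in \cite[Section~2.3]{CS}.

\section{A rejection argument for the particle Gibbs kernel}\label{sec:main}

We state the result under the hypothesis of \cite{CS}.

\begin{assumptionG}
For each $t\ge0$ there is a finite constant $g_t$ with $0<G_t\le g_t$ on
$\X$. In addition, $m_0(G_0)\ge1/g_0$, and
$\int m_t(x,\dd x')G_t(x')\ge1/g_t$ for all $x\in\X$ and $t\ge1$.
\end{assumptionG}

Only the bounds $0<G_t\le g_t$ are used in this section.

\begin{theorem}[Chopin and Singh]\label{thm:main}
Let Assumption \textup{(G)} hold, and fix $T\ge1$ and $\varepsilon\in(0,1)$.
There is an integer $N_0$ such that
\[
\bigl|P_T^N(\varphi)(x_{0:T})-P_T^N(\varphi)(\check x_{0:T})\bigr|
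\le\varepsilon
\]
for every $N\ge N_0$, every pair $x_{0:T},\check x_{0:T}\in\X^{T+1}$ and every
$\varphi:\X^{T+1}\to[-1,1]$.
\end{theorem}

We compare $k$ draws from the weighted particles with $k$ draws from the
target. Let
\[
d_t^N(k)=\sup_{x_{0:T}}\bigl\|\Q_t^{\otimes k}-\E\,\hQ_t^{\otimes k}\bigr\|,
\qquad p_t=\frac{\nu_t(G_t)}{g_t}\in(0,1],
\qquad b_\ell=\binom{\ell+1}{2}.
\]
We shall show that, for all $t\in0{:}T$ and $\ell\ge k\ge1$,
\begin{equation}\label{eq:key}
d_t^N(k)\;\le\;d_{t-1}^N(\ell)+\frac{b_\ell}{N}+\P\{\Bin(\ell,p_t)<k\}.
\end{equation}
Now $d_{-1}^N\equiv0$. Letting first $N\to\infty$ and then $\ell\to\infty$ in
\eqref{eq:key}, we find by induction on $t$ that $d_t^N(k)\to0$ for every
$k$. By \eqref{eq:kernel}, $P_T^N(\varphi)$ is everywhere within $2d_T^N(1)$
of $\Q_T(\varphi)$. The difference in Theorem~\ref{thm:main} is thus at most
$4d_T^N(1)$, which tends to zero. It remains to prove \eqref{eq:key}.

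\subsection{Rejection construction}\label{sec:rej}

Fix a set $B$ of $k$-tuples of paths in $\X^{t+1}$. Given $\ell$ paths
$z^1,\dots,z^\ell$, accept each $z^i$ independently with probability
$G_t(z^i)/g_t$. Let $f(z^1,\dots,z^\ell)\in[0,1]$ be the probability that at
least $k$ paths are accepted and that the first $k$ of them, in order, form
an element of $B$.

Suppose the $z^i$ are drawn independently from a law $\mu$. The number of
acceptances is then binomial and, given which indices are accepted, the
accepted paths are independent with law $\Psi_t(\mu)$. Hence, for every
$\mu$,
\begin{equation}\label{eq:rej}
\mu^{\otimes\ell}(f)=
\P\bigl\{\Bin\bigl(\ell,\mu(G_t)/g_t\bigr)\ge k\bigr\}\;
\Psi_t(\mu)^{\otimes k}(B).
\end{equation}
Note that $f$ does not depend on $\mu$.

\subsection{Proof of inequality (\ref{eq:key})}

Let $L_1,\dots,L_\ell$ be uniform on $1{:}N$, independent of each other and
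of the particles, so that
$\E\,\hnu_t^{\otimes\ell}(f)=\E f(Z_t^{L_1},\dots,Z_t^{L_\ell})$. The list
$1,L_1,\dots,L_\ell$ contains $b_\ell$ pairs, and each pair coincides with
probability $1/N$. If no pair coincides, the $Z_t^{L_i}$ are distinct free
particles, whose joint law is given by \eqref{eq:iid}. Since $f\ge0$, we may
discard all other values of the labels, and so
\begin{equation}\label{eq:birthday}
\E\,\hnu_t^{\otimes\ell}(f)\;\ge\;\Bigl(1-\frac{b_\ell}{N}\Bigr)\,
\E\,\hQ_{t-1}^{\otimes\ell}\bigl(q_t^{\otimes\ell}f\bigr).
\end{equation}
The function $q_t^{\otimes\ell}f$ takes values in $[0,1]$, and its integral
under $\Q_{t-1}^{\otimes\ell}$ is $\nu_t^{\otimes\ell}(f)$. Therefore
\begin{align*}
\E\,\hQ_t^{\otimes k}(B)
&\ge\E\,\hnu_t^{\otimes\ell}(f)
&&\text{by \eqref{eq:rej} with $\mu=\hnu_t$,}\\
&\ge\nu_t^{\otimes\ell}(f)-d_{t-1}^N(\ell)-b_\ell/N
&&\text{by \eqref{eq:birthday},}\\
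&\ge\Q_t^{\otimes k}(B)-\P\{\Bin(\ell,p_t)<k\}-d_{t-1}^N(\ell)-b_\ell/N
&&\text{by \eqref{eq:rej} with $\mu=\nu_t$.}
\end{align*}
As $B$ and $x_{0:T}$ are arbitrary, this proves \eqref{eq:key}, and with it
Theorem~\ref{thm:main}.\qed

\section{An explicit minorisation}\label{sec:rate}

Theorem~\ref{thm:main} asserts no rate, but a minorisation with constant
$1-O(1/N)$ is known from \cite{ALV,LDM}. Our argument also gives one, if the
trials are stopped at the $k$th acceptance instead of after a fixed number.

\begin{proposition}\label{prop:rate}
Suppose that $0<G_t\le g_t$ for $t\in0{:}T$, and let
$c_T=\sum_{t=0}^T(p_t\cdots p_T)^{-2}$. For all $N\ge2$ and
$x_{0:T}\in\X^{T+1}$,
\[
P_T^N(x_{0:T},\cdot)\ge(1-c_T/N)\,\Q_T .
\]
\end{proposition}

\begin{proof}
Put $c_{-1}=0$ and $c_t=(1+c_{t-1})/p_t^2$, which agrees with the stated
value of $c_T$. We show by induction on $t$ that
\begin{equation}\label{eq:minor}
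\E\,\hQ_t^{\otimes k}\ge(1-c_tb_k/N)\,\Q_t^{\otimes k}
\qquad\text{for all }k\ge1.
\end{equation}
The case $t=-1$ is trivial, and the case $t=T$, $k=1$ is the proposition.

In the construction of Section~\ref{sec:rej}, let $f_\ell(z^1,\dots,z^\ell)$
be the probability that the $k$th acceptance occurs exactly at trial $\ell$
and that the accepted paths form an element of $B$. As in \eqref{eq:rej},
\[
\mu^{\otimes\ell}(f_\ell)=\P(M_\mu=\ell)\,\Psi_t(\mu)^{\otimes k}(B),
\]
where $M_\mu$ is the number of independent trials needed for $k$ successes
when the success probability is $\mu(G_t)/g_t>0$. Inequality
\eqref{eq:birthday} holds for $f_\ell$, since it used only non-negativity.
Combine it with \eqref{eq:minor} at time $t-1$, using
$(1-u)^+(1-v)^+\ge1-u-v$ for $u,v\ge0$. With $M=M_{\nu_t}$, this gives
\begin{align*}
\E\,\hQ_t^{\otimes k}(B)=\sum_{\ell\ge k}\E\,\hnu_t^{\otimes\ell}(f_\ell)
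&\ge\sum_{\ell\ge k}\Bigl(1-\frac{(1+c_{t-1})\,b_\ell}{N}\Bigr)
\nu_t^{\otimes\ell}(f_\ell)\\
&=\Bigl(1-\frac{(1+c_{t-1})\,\E[b_M]}{N}\Bigr)\Q_t^{\otimes k}(B).
\end{align*}
The negative binomial variable $M$ has mean $k/p_t$ and variance
$k(1-p_t)/p_t^2$. Hence $\E[b_M]=\E[M(M+1)]/2=b_k/p_t^2$, which yields
\eqref{eq:minor} at time $t$.
\end{proof}

For $N\ge c_T$, the updates from all starting points can thus be coupled so
that, with probability $1-c_T/N$, they return one common draw from $\Q_T$. In
particular, any $N_0\ge2c_T/\varepsilon$ serves in Theorem~\ref{thm:main}.
Under Assumption (G) we have $p_t\ge g_t^{-2}$, so one may take
\[
N_0=\Bigl\lceil\frac2\varepsilon\sum_{t=0}^T\prod_{s=t}^Tg_s^4\Bigr\rceil .
\]

\begin{remark}
Small values of $N$ are covered as well. Taking $k=\ell=1$ in \eqref{eq:rej}
and \eqref{eq:birthday} gives, by induction on $t$,
$\E\,\hQ_t\ge(1-1/N)^{t+1}p_0\cdots p_t\,\Q_t$. So $P_T^N$ satisfies
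Doeblin's condition, and is uniformly ergodic, for every $N\ge2$, as was
shown in \cite{ALV,LDM}.
\end{remark}

\section{Discussion and conclusions}\label{sec:disc}

The obstacle in analysing particle Gibbs is that the weighting map $\Psi_t$
is nonlinear. Identity \eqref{eq:rej} removes it: apart from the chance of too
few acceptances, $k$ draws from $\Psi_t(\mu)$ are obtained from $\ell$ draws
from $\mu$ by a rule that does not depend on $\mu$. The frozen trajectory
then enters only as one label to be avoided. This is why uniformity in the
starting point needs no separate argument.

The method does not give the best constants. It charges for every collision,
even between proposals that are later rejected, and $c_T$ typically grows
exponentially with $T$. Under additional mixing assumptions it is enough to
take $N$ proportional to $T$ \cite{ALV,DKP,KS,LDM}. That refinement is not
part of Theorem~\ref{thm:main}, and we do not recover it. Like the theorem
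itself, our argument concerns multinomial resampling, which enters through
\eqref{eq:iid}.

\end{document}
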